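# A short proof of the optimality of cross-validated level sets for a sample of densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Delicado and Vieu choose a level for depicting a sample of densities by cross-validating a kernel regression of each density on its level set. Their main theorem says that the selected bandwidth and level asymptotically attain the smallest error. We give a short direct proof, with a rate, for bounded compactly supported kernels. It needs small-ball bounds, moments, and polynomial control of the grid and bandwidths, but no smoothness and no lower bound on the variance. The original statement has to be corrected: the target of the error must be specified, the noise must be centred at every level, and the weights must not depend on the level. Counterexamples show that none of these points can be omitted.

**Keywords** Asymptotic Optimality; Cross-validation; Functional Data Analysis; Martingale Inequality; Optimal Level Set.

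## 1 Introduction

A sample of bivariate densities can be displayed by drawing one level set of each, all with the same probability content $\alpha$. What the picture reveals depends on $\alpha$. Delicado and Vieu [5] propose to regress the density on its level set, and to select $\alpha$ and the bandwidth by cross-validation. Their Theorem 1 asserts that the error of the selected pair, divided by the smallest error over the grid, tends almost surely to 1.

The proof in [5] imports its key expansion from the scalar-response theory of Rachdi and Vieu [11], and asserts that it is uniform in the level and in the argument of the density. That theory descends from Härdle and Marron [9], and goes through equivalences between several quadratic errors and moment bounds for kernel sums (see [1] and [7] for related functional problems). A second line of work treats linear smoothers on a fixed design. Li [10] and Andrews [2] compare the loss with its expectation by means of Whittle's inequalities [12], and Azadkia [3] treats nearest neighbours with the Hanson–Wright inequality.

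This paper proves the theorem without using any result on cross-validation or kernel regression. From [10] we take the idea of freezing the design and viewing the criteria as quadratic forms in the noise. The simplification is that no risk is computed and the diagonal of the form is never centred. The diagonal is positive, and a rough lower bound on it suffices. That bound follows from two ordinary laws of large numbers, in which neither the bandwidth nor the level appears. One martingale lemma handles the off-diagonal terms, directly in $L^2$.

The statement of [5] cannot be kept word for word. Its error involves an undefined operator $R$, and its proof relies on two unlisted conditions: centring of the noise at every level, and weights that do not depend on the level. We prove the full almost sure conclusion with these made explicit, and show that it can fail when either is removed. For a fixed finite grid containing the optimal level, with unit weights, the other assumptions of [5] make centring unnecessary.

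Section 2 describes the procedure and Section 3 gives the counterexamples. The results and their assumptions are stated in Appendix A and proved in Appendix B. The label (DV.$n$) refers to formula (A.$n$) of [5].

## 2 Data-driven level and bandwidth

### 2.1 Some notation

Let $f,f_1,f_2,\dots$ be i.i.d. random densities on $\mathbb R^2$, and let $\mathcal A$ be a compact set of admissible levels. For $\alpha\in\mathcal A$, $C_\alpha$ is the set of the form $\{f>\psi\}$ with probability content $\alpha$. These sets increase with $\alpha$. They are compared through $d_\lambda(C,C')=\lambda(C\Delta C')$, where $\lambda$ is Lebesgue measure.

The response is $g=\phi(f)\in\mathcal H=L^2(\mathbb R^2)$, for a known one-to-one operator $\phi$. Put $R_\alpha(C_\alpha)=E(g\mid C_\alpha)$. For a reference level $\alpha_0\in\mathcal A$, which in [5] is the level of least residual variance, define the signal and the noise by
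$$m=R_{\alpha_0}(C_{\alpha_0}),\qquad e=g-m.$$
A subscript $i$ marks the same objects built from $f_i$.

### 2.2 The two criteria

For $\theta=(h,\alpha)$ in a finite non-random grid $\Theta_N=H_N\times\mathcal A_N$, with $\mathcal A_N\subset\mathcal A$, let
$$\hat R_\theta(c)=\frac{\sum_{j=1}^N g_jK(d_\lambda(C_{\alpha,j},c)/h)}{\sum_{j=1}^N K(d_\lambda(C_{\alpha,j},c)/h)}.$$
Let $\hat R^{-i}_\theta$ be the same estimate without observation $i$. Either estimate is set to 0 if its denominator vanishes. The pairs $\hat\theta=(\hat h,\hat\alpha)$ and $\theta_1=(h_1,\alpha_1)$ minimise over $\Theta_N$, respectively,
$$\mathrm{CV}(\theta)=\sum_{i=1}^N\|g_i-\hat R_\theta^{-i}(C_{\alpha,i})\|^2W(C_{\alpha,i}),$$
$$Err(\theta)=\sum_{i=1}^N\|m_i-\hat R_\theta(C_{\alpha,i})\|^2W(C_{\alpha,i}).$$

In [5] the signal is written $R(C_{\alpha,i})$ in the definition of $Err$, and $R(C_{\alpha_0,i})$ in the expansion (D.1) on which the proof rests. We follow the latter. That proof uses $e$ as the regression noise at every level, and treats $\sum_i\|e_i\|^2W(C_{\alpha,i})$ as free of $\alpha$. We express these two premises as
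$$E(e\mid m,C_\alpha)=0\quad\text{for all }\alpha\in\mathcal A,\tag{2.1}$$
$$W(C_\alpha)=W(C_{\alpha_0})=:w\quad\text{a.s., for all }\alpha\in\mathcal A.\tag{2.2}$$
Both are automatic when there is a single level. The weight used in Section 4.2 of [5] satisfies (2.2) with $w=1$.

## 3 What about other readings of the theorem?

Let $U_1,U_2,U_3$ be uniform on $[-1,1]$ and let $U_4$ be a fair sign, all independent. The squares $Q_j=(U_j,0)+[-2j,2j]^2$ are nested. Take $f$ proportional to $\sum_{j=1}^4 1_{Q_j}$. Then $Q_1,Q_2,Q_3$ are level sets with non-random contents $p_1<p_2<p_3$, and we take $\mathcal A=\{p_1,p_2,p_3\}$.

Fix $q\in\{0,1\}$. Let $g$ vanish outside $[0,1]^2$, and on this square put
$$g(x)=2U_1+qU_2+U_4\,(4+U_1x_1+U_2x_2+U_3x_1x_2).$$
The map $f\mapsto g$ is one-to-one. Finally take $K=1_{[-1,1]}$ and $H_N=\{N^{-1/5}\}$.

Here $d_\lambda(Q_j,Q_j')=8j|U_j-U_j'|$. The response is bounded, its conditional variances are at least 1, and its three regressions are $2U_1$, $qU_2$ and $0$. So (DV.1) and (DV.4)–(DV.12), read as explained in Appendix A, hold with $\alpha_0=p_1$ and $F(t)=t$. Nevertheless the ratio does not tend to 1 in any case of Table 1. The limits are verified in Appendix B.

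**Table 1** Three counterexamples. In Case 3, $r>0$ is a small constant.

| Case | Point omitted | $q$ | $\mathcal A_N$ | Weights at the two levels | Limit of $Err(\hat\theta)/Err(\theta_1)$ |
|---|---|---|---|---|---|
| 1 | Target $m_i$ (replaced by $R_\alpha(C_{\alpha,i})$) | 0 | $\{p_1,p_2\}$ | $1,\ 1$ | $\infty$ |
| 2 | Condition (2.1) | 1 | $\{p_2,p_3\}$ | $1,\ 1$ | $5/4$ |
| 3 | Condition (2.2) | 0 | $\{p_1,p_2\}$ | $1,\ r$ | $\infty$ |

Squares of different sizes are far apart for $d_\lambda$, so one Lipschitz operator $R$ represents all three regressions. Case 1 therefore also covers the literal target $R(C_{\alpha,i})$.

## 4 Conclusions

Under (2.1) and (2.2), the optimality of cross-validation rests on a simple feature of the kernel matrix: it is symmetric and bounded, and its rows have large and comparable masses. Smoothness of the regression plays no part. We use it only for the corollaries, which identify the selected level.

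## A Asymptotic theory for the procedure in Section 2

### Main theoretical results

**Theorem 1** *Assume (2.1), (2.2) and (A.1)–(A.4) below, and let $0\le\kappa<\gamma/2$. Almost surely, uniformly in $\theta\in\Theta_N$,*
$$\mathrm{CV}(\theta)=\sum_{i=1}^N w_i\|e_i\|^2+\big(1+o(N^{-\kappa})\big)Err(\theta).$$
*Consequently, reading $0/0$ as 1,*
$$\frac{Err(\hat h,\hat\alpha)}{Err(h_1,\alpha_1)}=1+o(N^{-\kappa})\quad a.s.$$

The next result is the consistency statement of [5], with almost sure convergence in place of convergence in probability.

**Corollary 2** *Under the conditions of Theorem 1, (A.5) and (A.6), $\hat\alpha\to\alpha_0$ a.s.*

For a fixed grid containing the optimal level, centring is not needed.

**Corollary 3** *Assume (A.1)–(A.5). Suppose that $\mathcal A_N=\mathcal A$ is a fixed finite set, that $W(C_\alpha)=1$ for all $\alpha\in\mathcal A$, and that $\alpha_0$ is the unique minimiser of $E\|g-R_\alpha(C_\alpha)\|^2$, as (DV.1) implies. Then a.s. $\hat\alpha=\alpha_1=\alpha_0$ for large $N$, and the ratio conclusion of Theorem 1 holds.*

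### Commented assumptions

- *The response.*
$$E\|g\|^p<\infty\quad\text{for every }p\ge2.\tag{A.1}$$

- *The level sets and the kernel.* $K$ is bounded and vanishes outside $[-1,1]$. For some function $F$, all small $t$, all $\alpha\in\mathcal A$ and all values $c$ of $C_\alpha$,
$$P(d_\lambda(C_\alpha,c)\le t)\le c_2F(t),\qquad EK(d_\lambda(C_\alpha,c)/t)\ge c_3F(t)>0.\tag{A.2}$$

- *The grid.* For some $\tau,\gamma>0$, all large $N$ and all $h\in H_N$,
$$\operatorname{card}\Theta_N=O(N^\tau),\qquad \max H_N\to0,\qquad N^\gamma\le NF(h)\le N^{1-\gamma}.\tag{A.3}$$

- *The weight.*
$$0<W(C)\le c_5\ \text{ if }\lambda(C)\le c_6,\qquad W(C)=0\ \text{ otherwise.}\tag{A.4}$$

The conditions of [5] need some conventions. We read them for $\alpha\in\mathcal A$ and for the values $c$ of $C_\alpha$. Indeed (DV.4) cannot hold at every compact set, since there are infinitely many disjoint balls of a given radius. We let $x$ range over a set of finite area outside which $g$ vanishes, since (DV.7) on the whole plane would force $E\|g\|^2=\infty$. We take a kernel to be bounded and supported in $[-1,1]$, like the one recommended in [5]. Gaussian-type kernels are covered by the remark after the proof of Theorem 1.

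With these conventions, (A.1) follows from (DV.6) by Jensen's inequality. Condition (A.2) is half of (DV.4) and half of (DV.10). Condition (A.3) follows from (DV.9) and (DV.11), and (A.4) is (DV.12). Theorem 1 does not use (DV.5), (DV.7) or (DV.8).

The corollaries use (DV.8): for some $A<\infty$, $\beta>0$ and all $\alpha\in\mathcal A$,
$$\|R_\alpha(c)-R_\alpha(c')\|\le A\,d_\lambda(c,c')^\beta.\tag{A.5}$$
Writing $X_\alpha=\|m-R_\alpha(C_\alpha)\|^2$, Corollary 2 also requires
$$\alpha_0\in\mathcal A_N\text{ for large }N,\qquad \inf_{|\alpha-\alpha_0|>\eta}E(wX_\alpha)>0\ \text{ for all }\eta>0.\tag{A.6}$$
This is (DV.13) together with a weighted form of (DV.14), whose quantifiers we have exchanged (as printed, it holds trivially with $\eta=1$). When $w>0$ a.s. the weight makes no difference, because $EX_\alpha\le r^{-1}E(wX_\alpha)+(P(w\le r)\,EX_\alpha^2)^{1/2}$ for all $r>0$.

## B Proofs

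Constants in $\lesssim$, $\gtrsim$ and all $o(\cdot)$ terms are uniform in $\theta\in\Theta_N$ and $i\le N$. We use two classical probability inequalities.

- *Bernstein.* A sum of independent centred variables bounded by $B$, with total variance $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2\sigma^2+2Bt/3)\}$.
- *Burkholder* [4]. For martingale differences $d_j$ in a Hilbert space and $p\ge2$, $E\|\sum_j d_j\|^p\le(p-1)^pE(\sum_j\|d_j\|^2)^{p/2}$. The quantity $(\sum_j\|d_j\|^2)^{1/2}$ is called the square function.

### A martingale lemma

Call a Hilbert-valued variable $X$, possibly depending on $(N,\theta,i)$, *tame* if $E\|X\|^p\le M_pN$ for every $p\ge2$, with $M_p$ free of $(N,\theta,i)$. This is a moment variant of the stochastic domination of [6].

The maximum of $N$ variables with uniformly bounded moments of each order is tame. So are sums of tame variables and, by Cauchy–Schwarz, products of their norms. By Burkholder's inequality, a martingale sum with a tame square function is tame. Finally,
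$$X\text{ tame}\ \Longrightarrow\ \max_{\theta,i}\|X\|=o(N^\eta)\ \text{ a.s., for every }\eta>0,\tag{B.1}$$
because $P(\max\|X\|>N^{\eta/2})=O(N^{\tau+2-\eta p/2})$ is summable for large $p$.

The next lemma is a Whittle-type bound, proved by the usual martingale representation of a quadratic form (see for instance [8]).

**Lemma 4** *Assume (2.1) and (A.1). Let $a_i\in\mathcal H$ and $a_{ij}\in\mathbb R$ be measurable with respect to $\mathcal G=\sigma(m_i,C_{\alpha,i}:i\le N)$. Put*
$$Z=\sum_i\langle a_i,e_i\rangle+\sum_{i\ne j}a_{ij}\langle e_i,e_j\rangle,\qquad S^2=\sum_i\|a_i\|^2+\sum_{i\ne j}a_{ij}^2 .$$
*Then $Z/S$, taken as 0 when $S=0$, is tame.*

*Proof.* After dividing the coefficients by $S$, we may assume $S\le1$. The variable $e^*=\max_i\|e_i\|$ is tame. By (2.1) and independence, the $e_j$ are martingale differences for the filtration $\mathcal G\vee\sigma(e_1,\dots,e_j)$. Write
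$$Z=\sum_i\langle y_i,e_i\rangle,\qquad y_i=a_i+\sum_{j<i}(a_{ij}+a_{ji})e_j .$$
As a sum over $j$, the vector $(y_i-a_i)_i$ is a martingale sum in $\mathcal H^N$ with square function at most $\sqrt2\,e^*$. Hence $y=(y_i)_i$ is tame. In turn, $Z$ is a martingale sum with square function at most $e^*\|y\|$, which is tame. ∎

### Proof of Theorem 1

On $\mathcal H^N$ put $[x,y]=\sum_iw_i\langle x_i,y_i\rangle$ and $|x|^2=[x,x]$. Let $\mathbf e=(e_i)_i$ and $\mathbf m=(m_i)_i$. For given $\theta$, set $k=NF(h)$ and
$$K_{ij}=K(d_\lambda(C_{\alpha,i},C_{\alpha,j})/h)\,1_{i\ne j},\qquad D_i=\sum_jK_{ij},\qquad L_{ij}=K_{ij}/D_i,$$
with $L_{ij}=0$ if $D_i=0$. Write $i\sim j$ when $i\neq j$ and $d_\lambda(C_{\alpha,i},C_{\alpha,j})\le h$. The leave-one-out errors $v_i=\hat R_\theta^{-i}(C_{\alpha,i})-m_i$ satisfy
$$v=b+L\mathbf e,\quad\text{where } b=L\mathbf m-\mathbf m,\qquad\text{and}\qquad \mathrm{CV}(\theta)=|\mathbf e|^2-2[\mathbf e,v]+|v|^2 .$$

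*Step 1: the kernel matrix.* There are constants $\mu,M>0$ such that a.s., for large $N$ and all $\theta,i$,
$$\mu k\le D_i\le\sum_j|K_{ij}|\le Mk,\qquad \mu k\le\sum_{j\sim i}K_{ij}^2\le Mk.\tag{B.2}$$
Indeed, given $C_{\alpha,i}$, each of the three sums has $N-1$ bounded i.i.d. terms. By (A.2) these have variance $O(F(h))$ and mean of exact order $F(h)$. For the squares, the lower bound $c_3^2F(h)/c_2$ on the mean comes from Cauchy–Schwarz. Since $k\ge N^\gamma$, Bernstein's inequality, a union bound and Borel–Cantelli give (B.2).

As $K_{ij}=K_{ji}$, the absolute row sums and column sums of $L$ are at most $M/\mu$. By Schur's test, so are the operator norms of $L$ and $L^T$, on $\mathbb R^N$ and on $\mathcal H^N$. The Frobenius norm satisfies $\|L\|_F^2\lesssim N/k$.

*Step 2: the off-diagonal terms.* Let $G=L^T\operatorname{diag}(w_i)L$. Then $|v|^2=|b|^2+V+Z$, where
$$V=\sum_{i,j}w_iL_{ij}^2\|e_j\|^2,\qquad Z=2[b,L\mathbf e]+\sum_{i\ne j}G_{ij}\langle e_i,e_j\rangle .$$
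Both $Z$ and $[\mathbf e,v]=[\mathbf e,b]+[\mathbf e,L\mathbf e]$ have the form of Lemma 4, the latter because $L_{ii}=0$. Step 1 gives $\|L^T\operatorname{diag}(w_i)b\|\lesssim|b|$ and $\|G\|_F\lesssim\|L\|_F$. So in both cases
$$S^2\lesssim\rho:=|b|^2+N/k .$$
Since $\rho\ge N^\gamma$, (B.1) with $\eta=\gamma/2-\kappa$ yields
$$|Z|+\big|[\mathbf e,v]\big|=o(N^\eta)\sqrt\rho=o(N^{-\kappa})\,\rho\quad\text{a.s.}\tag{B.3}$$

*Step 3: the diagonal.* We claim that a.s., for large $N$,
$$[\mathbf e,v]=o(N^{-\kappa})|v|^2\qquad\text{and}\qquad|\mathbf e|^2\lesssim k|v|^2.\tag{B.4}$$
This is trivial if $w\|e\|^2=0$ a.s. Otherwise it suffices to prove $V\gtrsim N/k$. Then (B.3) gives $|v|^2\gtrsim\rho$, while $|\mathbf e|^2\lesssim N$ by the strong law of large numbers.

Fix $t>0$ with $\pi:=P(w\|e\|^2>t)>0$. Let $\ell=\lambda(C_{\min\mathcal A})$. By (2.2) and (A.4), $w>0$ whenever $\ell\le c_6$. So we can fix $r>0$ with $P(w\le r,\ \ell\le c_6+r)<\mu\pi/(2M)$. Put
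$$J=\{j\le N:w_j\|e_j\|^2>t\},\qquad I=\{i\le N:w_i\le r,\ \ell_i\le c_6+r\}.$$
If $j\in J$, $i\sim j$ and $h\le r$, then $\ell_i\le\lambda(C_{\alpha,j})+h\le c_6+r$. Hence either $i\in I$ or $w_i>r$. By (B.2) and symmetry,
$$V\gtrsim\frac1{k^2}\sum_{j\in J}\ \sum_{i\sim j,\ i\notin I}K_{ij}^2\ \ge\ \frac{\mu\,\#J-M\,\#I}{k}.$$
The sets $I$ and $J$ do not depend on $\theta$. By the strong law, the last numerator eventually exceeds $\mu\pi N/2$. This proves (B.4).

*Step 4: restoring observation $i$.* We have $Err(\theta)=|u|^2$, where
$$u_i=v_i+s_i(e_i-v_i),\qquad s_i=\frac{K(0)}{K(0)+D_i}=O(1/k).$$
By (B.4), $|u-v|\lesssim(|\mathbf e|+|v|)/k\lesssim N^{-\gamma/2}|v|$. Thus $Err(\theta)$ and $\mathrm{CV}(\theta)-|\mathbf e|^2$ both equal $(1+o(N^{-\kappa}))|v|^2$, which is the stated expansion. As $|\mathbf e|^2$ is free of $\theta$, there is a sequence $\delta_N=o(N^{-\kappa})$ such that
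$$(1-\delta_N)Err(\hat\theta)\le \mathrm{CV}(\hat\theta)-|\mathbf e|^2\le \mathrm{CV}(\theta_1)-|\mathbf e|^2\le(1+\delta_N)Err(\theta_1).$$
Since $Err(\theta_1)\le Err(\hat\theta)$, the proof is complete. ∎

*Remark.* The support of $K$ was used only to obtain (B.2). Suppose instead that $K$ is bounded, nonnegative and bounded away from 0 on $[0,1]$. The two-sided conditions (DV.4) and (DV.10) then give the same orders for the means and variances in Step 1, so Theorem 1 still holds.

### Proofs of Corollaries 2 and 3

Both corollaries, and Table 1, use the following first-order limits.

**Lemma 5** *Under (A.1)–(A.5), a.s. and uniformly in $\theta$,*
$$Err(\theta)/N=E\big(W(C_\alpha)X_\alpha\big)+o(1),\qquad \mathrm{CV}(\theta)/N=E\big(W(C_\alpha)\|g-R_\alpha(C_\alpha)\|^2\big)+o(1).$$

*Proof.* Step 1 used neither (2.1) nor (2.2). Put $z_i=R_\alpha(C_{\alpha,i})$ and $\epsilon_i=g_i-z_i$. For large $N$,
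$$\hat R_\theta^{-i}(C_{\alpha,i})-z_i=\sum_jL_{ij}(z_j-z_i)+\sum_jL_{ij}\epsilon_j=O(h^\beta)+o(N^\eta)k^{-1/2}\tag{B.5}$$
for every $\eta>0$. The first bound comes from (A.5). For the second, divide the sum by $(\sum_jL_{ij}^2)^{1/2}\lesssim k^{-1/2}$. Given the level sets, the result is a martingale sum with square function at most $\max_j\|\epsilon_j\|$, so it is tame.

The error $\hat R_\theta(C_{\alpha,i})-z_i$ equals $(1-s_i)$ times (B.5) plus $s_i\epsilon_i$, and obeys the same bound. Both errors therefore tend to 0 uniformly. By the triangle inequality, replacing the estimates by $z_i$ changes $(Err/N)^{1/2}$ and $(\mathrm{CV}/N)^{1/2}$ by $o(1)$.

Each criterion is then a sum of i.i.d. variables $Y_i$ whose moments are bounded uniformly in $\alpha$. The sum $N^{-1/2}\sum_i(Y_i-EY_i)$ has square function at most $\max_i|Y_i-EY_i|$, so it is tame. Now apply (B.1). ∎

For Corollary 2, Lemma 5 gives $Err(h,\alpha_0)=o(N)$. Hence $Err(\hat\theta)=o(N)$ by Theorem 1. By Lemma 5 again, the function $\alpha\mapsto E(wX_\alpha)$ tends to 0 along $\hat\alpha$, and (A.6) forces $\hat\alpha\to\alpha_0$. ∎

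For Corollary 3, the limit of $\mathrm{CV}/N$ in Lemma 5 is minimised only at $\alpha_0$. So is the limit of $Err/N$, since $EX_\alpha=0$ would give $\alpha$ the same residual variance as $\alpha_0$. As $\mathcal A$ is finite, $\hat\alpha=\alpha_1=\alpha_0$ for large $N$. It remains to apply Theorem 1 with the single level $\alpha_0$, for which (2.1) and (2.2) are automatic. ∎

### Verification of Table 1

*Case 1.* By Lemma 5, cross-validation eventually selects $p_1$. At $p_2$ the regression is constant, so the first sum in (B.5) vanishes and the error is $o(N^{1/5+2\eta})$.

At $p_1$ the target is $m_i$, and Steps 3 and 4 give $Err\gtrsim|b|^2$. Of order $Nh$ observations have $U_{1,i}\ge1-h/32$. For each of them, the neighbours' values of $U_1$ are uniform on $[U_{1,i}-h/8,\,1]$, with mean at most $U_{1,i}-3h/64$. By (B.2) and Bernstein's inequality, a.s. for large $N$ all these observations have $\|b_i\|\gtrsim h$. So the error at $p_1$ is $\gtrsim Nh^3=N^{2/5}$, and the ratio tends to infinity.

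*Case 2.* At $p_2$ and $p_3$, the limits of $\mathrm{CV}/N$ are $E\|g\|^2-1/3$ and $E\|g\|^2$. Those of $Err/N$ are $E(2U_1-U_2)^2=5/3$ and $E(2U_1)^2=4/3$. Thus $\hat\alpha=p_2$ and $\alpha_1=p_3$ eventually, and the ratio tends to $5/4$.

*Case 3.* At $p_1$ and $p_2$, the limits of $\mathrm{CV}/N$ are $E\|e\|^2\ge1$ and $rE\|g\|^2$. For small $r$, the level $p_2$ is eventually selected. The limits of $Err/N$ are $0$ and $4r/3$, so the ratio tends to infinity. ∎

## References

1. Ait-Saïdi, A., Ferraty, F., Kassa, R. and Vieu, P. (2008). Choix optimal du paramètre fonctionnel dans le modèle à indice fonctionnel simple. *C. R. Acad. Sci. Paris, Ser. I*, **346**, 217-220.
2. Andrews, D.W.K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics*, **47**, 359-377.
3. Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.
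4. Burkholder, D.L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque*, **157-158**, 75-94.
5. Delicado, P. and Vieu, P. (2017). Choosing the most relevant level sets for depicting a sample of densities. *Comput. Statist.*, **32**, 1083-1113.
6. Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré*, **14**, 1837-1926.
7. Ferraty, F., Martínez-Calvo, A. and Vieu, P. Theoretical advances for cross-validation procedures in structural analysis of functional data. Technical report, Université Paul Sabatier, Toulouse.
8. Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.*, **14**, 1-16.
9. Härdle, W. and Marron, J.S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.*, **13**(4), 1465-1481.
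10. Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, **15**(3), 958-975.
11. Rachdi, M. and Vieu, P. (2007). Nonparametric regression for functional data: automatic smoothing parameter selection. *J. Statist. Plann. Inference*, **137**(9), 2784-2801.
12. Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.*, **5**, 302-305.
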